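# Identification and estimation of structural failure time models with subject-specific acceleration factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural failure time model describes treatment as changing the speed at which a subject uses up a baseline lifetime. This acceleration factor is either taken to be common to subjects with the same history or given only a distributional meaning. We ask what can be learned when every subject has an unobserved factor of their own, constant in time and arbitrarily related to the baseline failure time and the confounders. When treatment is discontinued in continuous time without unmeasured confounding, the joint distribution of the failure times with and without treatment is identified. This fails in discrete time. After weighting, the log ratio of time off to time on treatment equals the individual log factor plus an independent standard logistic variable. This yields closed-form root-$n$ estimators, doubly robust estimating functions, and a consistent test of rank preservation. For the fraction of subjects who benefit, the minimax risk is asymptotic to $\pi^2\kappa/(2\log n)$ when the log factor has density at most $\kappa$ and the weights grow polynomially. Under administrative censoring, identification depends on the earliest failures. In particular, without covariates, data that fit a common factor exclude heterogeneity exactly when the baseline hazard starts at zero.

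## 1 Introduction

A treatment that prolongs life on average may shorten it for some patients. How often this happens depends on the joint distribution of the potential failure times, of which each subject reveals at most one. When treatment is fixed at baseline, even a randomized trial generally gives only bounds (Heckman et al., 1997; Fan and Park, 2010).

Structural failure time models (Robins and Tsiatis, 1991; Robins, 1992) began as statements about individuals: time on treatment uses up the baseline lifetime at rate $e^{\psi}$. A common $\psi$ makes the model rank preserving, which is rarely plausible. Lok (2017) showed that g-estimation needs only a distributional version of the model, and noted that rank preservation cannot be tested in general. Yang et al. (2020) used this version to obtain doubly robust estimators when treatment is permanently discontinued in continuous time, and Wang et al. (2024) allowed intermittent treatment. The distributional version makes no statement about individual effects.

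Another way to give up rank preservation is to keep the individual mechanism and let $\psi$ vary between subjects. The results known to us concern baseline treatments and are negative. Brathovde et al. (2024) showed that heterogeneous acceleration factors cannot be distinguished from a common time-varying one. Liu (2026) showed that accelerated failure time data identify only the convolution of individual heterogeneity with a reference distribution.

We study subject-specific factors in the setting of Yang et al. (2020). Subjects who stop treatment at different times divide their lives between the two treatment states in different proportions. We show that this identifies the whole joint distribution, with no moment conditions and no independence between the effect and the prognosis. We then determine what can be estimated. A weighted mean and variance of the individual effects are estimable at the parametric rate. The fraction who benefit is estimable only at a logarithmic rate, for which we find the exact constant.

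The model is related to random coefficient regression (Beran and Hall, 1992; Hoderlein et al., 2010; Gaillac and Gautier, 2021). The last step of our identification argument is the known uniqueness of the Radon transform on the positive quadrant (Henkin and Shananin, 1990). Here, however, the regressor is the discontinuation time, which is confounded and is cut short by the outcome itself. Logarithmic rates are familiar in deconvolution (Fan, 1991). Our lower bound applies to the full failure time experiment, in which the joint distribution is an unknown nuisance.

Follow-up usually ends at a fixed time, so that weighting by the probability of remaining uncensored cannot recover late failures. If early failures are sufficiently rare, we show that the joint distribution remains identified among all subjects who could fail during follow-up. No polynomial degree of rarity suffices. We also find the exact condition under which a common factor can be confirmed, and give root-$n$ estimators that need no artificial censoring. All proofs are in the supplementary material.

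## 2 Notation, model, and assumptions

### 2.1 Notation

We observe $n$ independent and identically distributed subjects, and write $P_n$ for the empirical mean. Each has a failure time $T$, a covariate process $L_t$ and a binary treatment process $A_t$. Treatment starts at time zero and is never resumed once stopped. Let $V$ be the earlier of the discontinuation and failure times, let $\Gamma$ indicate discontinuation strictly before failure, and let $D=T-V$ be the time lived off treatment.

Let $\mathcal F_t$ be the observed history of covariates, treatment and survival through time $t$. Put $N(t)=I(V\le t,\Gamma=1)$ and $Y(t)=I(V\ge t)$. Censoring is introduced in §5.

### 2.2 Structural failure time model with subject-specific factors

Each subject has an unobserved baseline failure time $U\in(0,\infty)$ and an unobserved log acceleration factor $\Psi\in\mathbb R$, with

$$U=\int_0^T\exp(\Psi A_u)\,du. \tag{1}$$

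The law of $(U,\Psi)$ and its relation to the covariates are unrestricted. Write $R=e^\Psi$. The failure times under no treatment and under continued treatment are $T_0=U$ and $T_1=U/R$, so a subject benefits when $\Psi<0$.

Stopping at $t<T_1$ leaves the residual lifetime

$$D_t=U-Rt=T_0(1-t/T_1). \tag{2}$$

Thus $V<T_1$ and $D=D_V$ if $\Gamma=1$, while $V=T=T_1$ if $\Gamma=0$. Equivalently, $V/T_1+D/T_0=1$, which is the cumulative damage rule of Miner (1945) applied to each subject.

### 2.3 No unmeasured confounding

Let $\mathcal G_t=\mathcal F_t\vee\sigma(U,\Psi)$.

**Assumption 1 (No unmeasured confounding).** There is an $\mathcal F_t$-predictable hazard $\lambda(t)$ such that $M(t)=N(t)-\Lambda(t)$ is a $\mathcal G_t$-martingale starting at zero, where $\Lambda(t)=\int_0^t\lambda(u)Y(u)\,du$.

**Assumption 2 (Positivity).** The hazard is positive, and there is a finite nondecreasing function $w$ such that $e^{\Lambda(t)}\max\{1,1/\lambda(t)\}\le w(t)$ for $t\le V$.

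Assumption 1 extends the martingale condition of Yang et al. (2020) from $U$ to $(U,\Psi)$. It makes $\lambda$ the observed-data hazard of discontinuation. The weight

$$W=\Gamma e^{\Lambda(V)}/\lambda(V)$$

is therefore determined by the observed data and their law. Weights of this form were used for marginal models by Johnson and Tsiatis (2005) and Yang et al. (2018).

Model (1) and both assumptions are in force throughout, except that Proposition 1 replaces the assumptions by a discrete design. Our negative results use the *design without covariates*, in which treatment stops at a time independent of $(U,\Psi)$ unless failure comes first.

## 3 Identification

The probability of surviving $t$ time units on treatment followed by $s$ units off treatment is

$$S(t,s)=P(t/T_1+s/T_0<1)=P(U>Rt+s).$$

Let $X=\log(D/V)$ if $\Gamma=1$, and $X=0$ otherwise.

**Theorem 1.** (i) *For $t,s,a,b\ge0$,*

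$$E\{WI(V\le t,D>s)\}=\int_0^tS(u,s)\,du, \tag{3}$$

$$E\exp(-a/T_1-b/T_0)=\int_0^\infty e^{-x}S(a/x,b/x)\,dx. \tag{4}$$

*Consequently the joint law of $(T_0,T_1)$, and that of $(U,\Psi)$, is identified.*

(ii) *If $E(T_1)<\infty$, then $E(W)=E(T_1)$. Under the weighted law $W\,dP/E(W)$,*

$$X=\Psi+\varepsilon, \tag{5}$$

*where $\varepsilon$ is standard logistic and independent of $(U,\Psi)$. The pair $(U,\Psi)$ has its original law tilted by $T_1/E(T_1)$.*

The weighting spreads the point $(V,D)$ uniformly along the segment from $(0,T_0)$ to $(T_1,0)$. This is why the error law in (5) is known and does not involve the baseline distribution. For the same reason, $E(T_0T_1)=2E(WD)$.

The distributional model of Yang et al. (2020) with a constant effect $\psi^*$ restricts the data through $U(\psi^*)=\int_0^T\exp(\psi^*A_u)\,du$. That restriction leaves no room for subject-specific factors.

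**Corollary 1.** *If $M$ is also a martingale with respect to $\mathcal F_t\vee\sigma\{U(\psi^*)\}$, then $\Psi=\psi^*$ almost surely.*

Theorem 1 fails on a time grid, however fine.

**Proposition 1.** *In the design without covariates, suppose treatment can stop only at times in a set with no finite accumulation point. If $(R,U)$ has a density bounded away from zero on some disc, then the law of $\Psi$ is not identified.*

## 4 Estimation

### 4.1 Mean and variance of the individual effects

Weighting subjects by their lifetime under treatment, define

$$\mu=\frac{E(T_1\Psi)}{E(T_1)},\qquad \sigma^2=\frac{E\{T_1(\Psi-\mu)^2\}}{E(T_1)}.$$

The rank-preserving model with a common factor holds if and only if $\sigma^2=0$. The logistic law has mean zero and variance $\pi^2/3$, so (5) suggests

$$\widehat\mu=\frac{P_n(WX)}{P_nW},\qquad \widehat\sigma^2=\frac{P_n\{W(X-\widehat\mu)^2\}}{P_nW}-\frac{\pi^2}{3}.$$

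**Theorem 2.** *Suppose $\lambda$ is known and $E\{w(T_1)T_1(1+\Psi^4)\}<\infty$. Then $\widehat\mu$ and $\widehat\sigma^2$ are asymptotically linear, with influence functions*

$$\frac{W(X-\mu)}{E(T_1)},\qquad \frac{W\{(X-\mu)^2-\pi^2/3-\sigma^2\}}{E(T_1)}.$$

*Both have finite positive variance, even if $\sigma^2=0$. The one-sided Wald test of $\sigma^2=0$ has its nominal asymptotic level and is consistent whenever $\Psi$ is nondegenerate.*

### 4.2 Double robustness

In observational studies $\lambda$ must be modelled. For a function $q$, let $Q_t=\int_t^{T_1}q(u,D_u)\,du$, so that $E\{Wq(V,D)\}=E(Q_0)$. The choices $q(t,d)=\{\log(d/t)\}^j$, $j=0,1,2$, determine $\mu$ and $\sigma^2$. On $\{V\ge t\}$ define

$$m_1(t)=E\{q(t,D_t)\mid\mathcal F_{t-}\},\qquad m_2(t)=E(Q_t\mid\mathcal F_{t-}).$$

Both are observed-data regressions on the history. The first regresses $q(V,D)$ among subjects who discontinue at $t$. The second regresses $e^{-\Lambda(t)}Wq(V,D)$ among subjects still on treatment.

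Let $\widetilde\lambda>0$, $\widetilde m_1$ and $\widetilde m_2$ be $\mathcal F_t$-predictable working versions. Form $\widetilde\Lambda$, $\widetilde M$ and $\widetilde W$ from $\widetilde\lambda$, and put

$$\Phi=\widetilde Wq(V,D)+\int_0^Ve^{\widetilde\Lambda(t)}\left\{\widetilde m_2(t)-\frac{\widetilde m_1(t)}{\widetilde\lambda(t)}\right\}d\widetilde M(t).$$

**Theorem 3 (Double robustness).** *Under the integrability conditions (S3),*

$$E(\Phi)-E(Q_0)=E\int_0^Ve^{\widetilde\Lambda}\left\{\frac{m_1-\widetilde m_1}{\widetilde\lambda}-(m_2-\widetilde m_2)\right\}(\lambda-\widetilde\lambda)\,dt.$$

*Hence $\Phi$ is unbiased if either the hazard or the pair $(m_1,m_2)$ is correctly specified.*

The augmentation follows the usual pattern (Bang and Robins, 2005). Martinussen et al. (2026) give related debiased estimators for smoothed interventions on a treatment time.

### 4.3 The fraction who benefit

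Let $\beta=P(T_1>T_0)=P(\Psi<0)$, which involves no tilting. Fix $w$ and positive constants $\kappa$ and $K$. Let $\mathcal P$ be the class of laws satisfying (1) and Assumptions 1 and 2 under which $\Psi$ has a density bounded by $\kappa$ and

$$E\{w(T_1)/(T_0+\epsilon)\}\le K\log(1/\epsilon)\qquad(0<\epsilon\le1/2). \tag{6}$$

The logarithm allows a positive hazard at time zero. We take $\lambda$ as known and consider

$$\widehat\beta=P_n\left\{\frac WV\,\frac{D}{D+1/n}\,\varphi_n(X)\right\},$$

where $\varphi_n$ is the explicit function in (S5). It depends on $n$ alone.

**Theorem 4.** (i) *The estimator satisfies*

$$\limsup_{n\to\infty}\ (\log n)\sup_{\mathcal P}E|\widehat\beta-\beta|\le\pi^2\kappa/2.$$

(ii) *Suppose $w(t)\le c(1+t)^j$ for some $c$ and integer $j\geq0$, and some deterministic hazard satisfies Assumption 2. If $K$ is large enough in terms of $(\kappa,c,j)$, then*

$$\lim_{n\to\infty}\ (\log n)\inf_{\widetilde\beta}\sup_{\mathcal P}E|\widetilde\beta-\beta|=\pi^2\kappa/2,$$

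*where the infimum is over all estimators.*

For example, part (ii) covers $\lambda(t)=1/(1+t)$ with $w(t)=(1+t)^2$. Its lower bound holds in the design without covariates, so the slow rate persists when discontinuation is randomized.

## 5 Censoring

### 5.1 Identification with limited follow-up

Suppose observation ends at a fixed time $\tau$. Call two laws of $(T_0,T_1)$ *equivalent* if they can generate the same law of the data on $[0,\tau]$. The variable on the left of (3) is still observed when $t+s\le\tau$. Equivalent laws therefore share $S(t,s)$ for $t+s<\tau$.

Conversely, in the design without covariates, agreement of $S$ for $t+s\le\tau$ implies equivalence. Indeed, a subject scheduled to stop at $t$ survives beyond $y$ with probability $S\{\min(t,y),(y-t)_+\}$.

The subjects who would fail before $\tau$ under some treatment history form the event

$$\mathcal E_\tau=\{\min(T_0,T_1)<\tau\}.$$

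**Theorem 5.** (i) *If $P\{\min(T_0,T_1)\le\epsilon\}=O(\epsilon^k)$ as $\epsilon\to0$ for every $k$, then every equivalent law coincides with the true law on $\mathcal E_\tau$.*

(ii) *In the design without covariates, for each $k$ and $\tau$ there are two equivalent laws that both satisfy $P\{\min(T_0,T_1)\le\epsilon\}=O(\epsilon^k)$ and give $\Psi$ disjoint supports.*

Part (i) places no condition on the competing law. It covers lognormal and inverse Gaussian margins, and any outcome with a positive minimum latency. For subjects with $T_0<\tau$, it identifies the distribution of $T_1$ even beyond the end of follow-up. Analytically, it is a limited-angle relative of the support theorems of Helgason (1965) and Boman (1991).

When the factor is in fact common, the threshold is much lower.

**Theorem 6.** *Suppose $\Psi=\psi^*$ almost surely and $U$ has a density $f$ that is continuous and positive on $(0,\infty)$.*

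(i) *If $\liminf_{u\downarrow0}f(u)=0$, then every equivalent law has $\Psi=\psi^*$ almost surely on $\mathcal E_\tau$.*

(ii) *Otherwise, in the design without covariates, for every $\tau$ there is an equivalent law under which both $\mathcal E_\tau\cap\{\Psi<0\}$ and $\mathcal E_\tau\cap\{\Psi>0\}$ have positive probability.*

### 5.2 Estimation without artificial censoring

Choose a smooth function $a(t,s)\ge0$ with compact support in $\{t>0,\ s>0,\ t+s<\tau\}$, and let $\nabla^2a$ be its Hessian. Define the $2\times2$ matrices

$$b(t,s)=\int_1^\infty y^2(\nabla^2a)(yt,ys)\,dy,\qquad q(t,d)=\int_d^\infty b(t,s)\,ds,\qquad q_0(u)=\int_u^\infty q(t,0)\,dt,$$

$$\Xi=Wq(V,D)+(1-\Gamma)e^{\Lambda(V)}q_0(T).$$

The matrix $\Xi$ is zero unless $T<\tau$, so it can be computed for every subject once $\lambda$ is given.

**Theorem 7.** *If $E\{\min(T_0,T_1)^{-4}\}<\infty$, then $\Xi$ has finite variance and*

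$$\Sigma:=E(\Xi)=E\left\{\rho\begin{pmatrix}R^2&R\\R&1\end{pmatrix}\right\},\qquad \rho=\frac1{T_0}\int_0^{T_1}a(t,D_t)\,dt\ge0.$$

*If also $E(\rho)>0$, then $\Sigma_{12}/\Sigma_{22}$ and $\det(\Sigma)/\Sigma_{22}^2$ are the $\rho$-weighted mean and variance of $R$. With $\lambda$ known, replacing $\Sigma$ by $P_n\Xi$ gives root-$n$ consistent, asymptotically normal estimators of both.*

Under a common factor, the first ratio gives a closed-form estimator of $e^{\psi^*}$.

## 6 Examples

If $(\log T_0,\log T_1)$ is bivariate normal, tilting by $T_1$ changes only its mean. Then $\sigma^2=\operatorname{var}(\Psi)$, so the excess of the weighted variance of $X$ over $\pi^2/3$ is the ordinary variance of the individual log effects.

For a Weibull baseline and a common factor, Theorem 6 shows that limited follow-up without covariates excludes heterogeneity on $\mathcal E_\tau$ exactly when the shape parameter exceeds one.

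The ambiguity at shape one can be large. Suppose $U$ is exponential, treatment has no effect, and 10% of subjects fail by $\tau$. Use the construction in §S8 with factors $1/2$ and $3/2$. Among subjects with $U<\tau$, a proportion of at least $0.9^{3/2}>0.85$ then have their lifetime either doubled or cut by a third under treatment. The law of the data is unchanged.

Yang et al. (2020) analysed 22,811 patients. At that sample size, the leading term in Theorem 4 is about $0.49\kappa$. Although this is only an asymptotic figure, it suggests reporting summaries such as $\sigma^2$ rather than nonparametric estimates of $\beta$.

## 7 Discussion

The joint distribution is identified because each subject's factor is constant in time. Data can refute this assumption, for instance if the weighted variance of $X$ is below $\pi^2/3$, but they cannot verify it. If $U$ is unit exponential and independent of $R$, then $S(t,s)=e^{-s}E(e^{-Rt})$. The same function arises from a common time-varying factor equal to $-d\log E(e^{-Rt})/dt$. Our test is therefore a test within model (1), and does not contradict Lok (2017). Unlike g-estimation, our methods also need positivity of the discontinuation hazard.

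Several questions remain. We have not shown that the root-$n$ estimators are efficient, nor studied them in finite samples. The exact constant in Theorem 4 is proved only for polynomially growing weights, although the upper bound holds for any $w$. The optimal rates for estimating the distribution identified in Theorem 5(i) are open.

---

# Supplementary Material

## S1 A lemma

**Lemma S1.** *Let $q\ge0$ be measurable, possibly depending also on $(T_0,T_1)$. For $t\ge0$,*

$$E\{I(V>t)Wq(V,D)\mid\mathcal G_t\}=I(V>t)e^{\Lambda(t)}\int_t^{T_1}q(u,D_u)\,du. \tag{S1}$$

*In particular,*

$$E\{Wq(V,D)\mid T_0,T_1\}=\int_0^{T_1}q(u,D_u)\,du. \tag{S2}$$

*Moreover, $E\{(1-\Gamma)e^{\Lambda(V)}\mid T_0,T_1\}=1$ and $W\le w(T_1)$.*

*Proof.* The process $Z(t)=\{1-N(t)\}e^{\Lambda(t)}$ satisfies $dZ(t)=-Z(t-)\,dM(t)$ and $0\le Z(t)\le w(t)$. It is therefore a $\mathcal G_t$-martingale with $Z(0)=1$. It equals $I(V>t)e^{\Lambda(t)}$ for $t<T_1$, and $(1-\Gamma)e^{\Lambda(V)}$ for $t\ge T_1$. Since $T_1$ is finite and $\mathcal G_0$-measurable, the latter variable has conditional mean one.

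The process $I(u<T_1)e^{\Lambda(u)}q(u,D_u)/\lambda(u)$ is nonnegative and $\mathcal G_u$-predictable. Its integral against $dN(u)$ over $(t,\infty)$ is $I(V>t)Wq(V,D)$. Replacing $dN(u)$ by $\lambda(u)Y(u)\,du$ shows that, on $\{t<T_1\}$, the left side of (S1) is

$$E\left\{\int_t^{T_1}Z(u)q(u,D_u)\,du\ \Big|\ \mathcal G_t\right\}=Z(t)\int_t^{T_1}q(u,D_u)\,du.$$

On $\{t\ge T_1\}$ both sides of (S1) vanish. Finally, $W\le w(V)\le w(T_1)$. ∎

The identities extend to signed integrable $q$ by linearity.

## S2 Proof of Theorem 1 and Corollary 1

Taking $q(u,d)=I(u\le t,d>s)$ in (S2) gives (3). The function $S(\cdot,s)$ is right-continuous, so it is the right derivative of (3) and is identified.

For $y\ge0$ we have $e^{-y}=\int_0^\infty e^{-x}I(y<x)\,dx$. Setting $y=a/T_1+b/T_0$ and taking expectations gives (4). A law on the quadrant is determined by its Laplace transform, which proves (i).

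For bounded $h_1$ and $h_2$, (S2) gives

$$E\{Wh_1(V/T_1)h_2(T_0,T_1)\}=E\{T_1h_2(T_0,T_1)\}\int_0^1h_1(x)\,dx.$$

Thus $E(W)=E(T_1)$. Under the weighted law, $B=V/T_1$ is uniform and independent of $(T_0,T_1)$, which has the tilted law. By (2), $X=\Psi+\log\{(1-B)/B\}$. The last term is standard logistic, which proves (ii).

Under the hypothesis of Corollary 1, the pair $\{U(\psi^*),\psi^*\}$ satisfies (1) and both assumptions for the same observed data. By (i), it has the same law as $(U,\Psi)$. ∎

## S3 Proof of Proposition 1

Let $t_1<t_2<\cdots$ be the possible stopping times. The law of the data depends on that of $(R,U)$ only through the law of $U/R$ and the restrictions to $(0,\infty)$ of the laws of $U-t_jR$.

Take a smooth nonzero $g\ge0$ with compact support inside both the disc and the open quadrant. Only finitely many times, say $t_1,\dots,t_k$, satisfy $u-t_jr>0$ somewhere on this support. Define

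$$\partial_j=\partial_r+t_j\partial_u,\qquad \mathcal Dg=\partial_r(rg)+\partial_u(ug).$$

The $\partial_j$ commute, and $\mathcal D\partial_j=\partial_j(\mathcal D-1)$. Hence

$$h:=\mathcal D\partial_1\cdots\partial_kg=\partial_1\cdots\partial_k(\mathcal D-k)g.$$

For smooth $\phi$, integration by parts in the first expression gives $\iint h\,\phi(u/r)=0$. In the second it gives $\iint h\,\phi(u-t_jr)=0$ for $j\le k$. Adding a small multiple of $h$ to the density therefore gives another density with the same law of the data. However,

$$\iint h\,r^{k+1}=(-1)^{k+1}(k+1)\,(k+1)!\iint rg\ne0,$$

so the law of $R$ changes. ∎

## S4 Proof of Theorem 2

By Lemma S1 and Theorem 1(ii),

$$E\{W^2(1+X^4)\}\le E\left[w(T_1)T_1\{1+(\Psi+\varepsilon)^4\}\right]<\infty,$$

where $\varepsilon$ is an independent standard logistic variable. The estimators are smooth functions of $P_n(W,WX,WX^2)$, and by (5) their limits are $\mu$ and $\sigma^2$. The delta method gives the influence functions. Neither vanishes almost surely, because $X$ has a density under the weighted law.

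The plug-in variance estimator is a continuous function of these means and of $P_n(W^2X^j)$, $0\le j\le4$, so it is consistent. This gives the level of the test. Consistency follows because $T_1>0$, so that $\sigma^2>0$ whenever $\Psi$ is nondegenerate. ∎

## S5 Proof of Theorem 3

Write $q_t=q(t,D_t)$. We assume that $\widetilde\Lambda(V)$ is finite and that

$$E\int_0^{T_1}|q_t|\,dt<\infty,\qquad E\int_0^Ve^{\widetilde\Lambda}\left(\frac{|q_t|+|\widetilde m_1|}{\widetilde\lambda}+|Q_t|+|\widetilde m_2|\right)(\lambda+\widetilde\lambda)\,dt<\infty. \tag{S3}$$

The derivative of $e^{\widetilde\Lambda(t)}Q_t$ on $(0,V)$ is $e^{\widetilde\Lambda}(\widetilde\lambda Q_t-q_t)$, and $Q_V=0$ when $\Gamma=0$. Integrating gives

$$Q_0=\int_0^Ve^{\widetilde\Lambda}q_t\,dt+\int_0^Ve^{\widetilde\Lambda}Q_t\,d\widetilde M.$$

Also,

$$\widetilde Wq(V,D)=\int_0^Ve^{\widetilde\Lambda}q_t\,dt+\int_0^Ve^{\widetilde\Lambda}\frac{q_t}{\widetilde\lambda}\,d\widetilde M.$$

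Therefore

$$\Phi-Q_0=\int_0^Ve^{\widetilde\Lambda}\left\{\frac{q_t-\widetilde m_1}{\widetilde\lambda}-(Q_t-\widetilde m_2)\right\}d\widetilde M.$$

The integrand is $\mathcal G_t$-predictable, and $d\widetilde M=dM+(\lambda-\widetilde\lambda)Y\,dt$. The integral against $dM$ has mean zero by (S3). Conditioning the remaining integrand on $\mathcal F_{t-}$ proves the theorem.

The observed-data description of $m_2$ follows from (S1). That of $m_1$ follows because, for $\mathcal F_t$-predictable $h$ making the terms integrable,

$$E\int h\,q_t\,dN=E\int h\,m_1\lambda Y\,dt=E\int h\,m_1\,dN.\qquad∎$$

## S6 Proof of Theorem 4

Throughout, $C$ denotes constants that do not depend on $n$.

### An approximation to the step function

We use the classical best $L^1$ approximation of exponential type $\pi$ to the sign function (see Vaaler, 1985):

$$G(z)=\frac{\sin\pi z}{\pi}\sum_{k\ge1}(-1)^k\left(\frac1{z-k}-\frac1{z+k}\right).$$

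It is entire, odd, and real on the real line. We derive the two properties that we need.

The partial fraction expansion of $\pi/\sin\pi z$ gives, for $\operatorname{Re}z\ge0$,

$$1-G(z)=\frac{\sin\pi z}{\pi}\left(\frac1z-2\int_0^\infty\frac{e^{-zu}}{1+e^u}\,du\right).$$

Hence $|1-G(z)|\le2e^{\pi|\operatorname{Im}z|}$ there. For real $z=x>0$, the bracket equals $\int_0^\infty e^{-xu}\tanh(u/2)\,du$. Since

$$\int_0^\infty|\sin\pi x|e^{-xu}\,dx=\frac{\pi\coth(u/2)}{\pi^2+u^2},$$

we obtain $\int_{\mathbb R}|G-\operatorname{sgn}|=2\int_0^\infty(\pi^2+u^2)^{-1}du=1$.

Put $\omega=\max\{\pi,(\log n-4\log\log n)/(2\pi)\}$ and $\alpha=(\omega/\pi)^{1/2}\ge1$. Define the odd entire function

$$J(z)=e^{-z^2}G(\omega z/\pi)+(1-e^{-z^2})\operatorname{erf}(\alpha z).$$

For $\operatorname{Re}z\ge0$ we have $|1-\operatorname{erf}z|\le|e^{-z^2}|$, because $1-\operatorname{erf}z=2\pi^{-1/2}e^{-z^2}\int_0^\infty e^{-u^2-2uz}du$. It follows that, for $x\ge0$ and $|y|\le\pi$,

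$$|J(x+iy)-1|\le Ce^{\pi\omega-x^2},\qquad \int_{\mathbb R}|J-\operatorname{sgn}|\le\frac\pi\omega+O(\omega^{-3/2}). \tag{S4}$$

The remainder in the second bound is $\int x^2e^{-\alpha^2x^2}dx$. Now set

$$m(z)=\frac{1-J(z)}2,\qquad \varphi_n(x)=\frac{\operatorname{Im}J(x+i\pi)}{2\pi}. \tag{S5}$$

By (S4) and oddness, $|\varphi_n(x)|\le Ce^{\pi\omega-x^2}$ for all real $x$.

For real $\psi$, integrate $m(z)/(1-e^{\psi-z})$ around the strip $|\operatorname{Im}z|\le\pi$. The only pole is at $\psi$, with residue $m(\psi)$, and the integrand decays at both ends. On both edges the denominator is $1+e^{\psi-x}$. The residue theorem gives

$$\int_{\mathbb R}\frac{\varphi_n(x)}{1+e^{\psi-x}}\,dx=m(\psi). \tag{S6}$$

### The upper bound

Let $\zeta$ be the summand in $\widehat\beta$, and put $\epsilon=1/n$. In (S2), substitute $x=\log(D_t/t)$ and write $p=(1+e^{\Psi-x})^{-1}$. Then

$$D_t=T_0p,\qquad |dt|/t=p\,dx,\qquad |dt|/t^2=T_0^{-1}e^x\,dx.$$

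Thus $E(\zeta\mid T_0,T_1)=\int\varphi_n(x)\,p\,\{T_0p/(T_0p+\epsilon)\}\,dx$. Since $p\epsilon/(T_0p+\epsilon)\le\epsilon/(T_0+\epsilon)$ and $w\ge1$, equations (S6) and (6) give

$$|E\zeta-Em(\Psi)|\le\|\varphi_n\|_1E\frac{\epsilon}{T_0+\epsilon}\le\frac{Ce^{\pi\omega}\log n}{n}.$$

Using $W\le w(T_1)$ and the same substitution,

$$E\zeta^2\le E\frac{w(T_1)}{T_0+\epsilon}\int\varphi_n(x)^2e^x\,dx\le Ce^{2\pi\omega}\log n.$$

For large $n$, $e^{2\pi\omega}=n/(\log n)^4$. Hence $E|\widehat\beta-Em(\Psi)|=O\{(\log n)^{-3/2}\}$ uniformly on $\mathcal P$.

Almost everywhere, $m-I_{(-\infty,0)}=(\operatorname{sgn}-J)/2$. This function is odd, so its positive and negative parts have equal integrals. Since the density of $\Psi$ lies between $0$ and $\kappa$, (S4) gives

$$|Em(\Psi)-\beta|\le\frac\kappa4\int|J-\operatorname{sgn}|\le\frac{\pi\kappa}{4\omega}\{1+o(1)\}=\frac{\pi^2\kappa}{2\log n}\{1+o(1)\}.$$

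This proves (i).

### The lower bound

Use the design without covariates and the given deterministic hazard. Fix $0<b<\pi$, and now put $\omega=(\log n+\log\log n)/(2b)$.

Let $T_1$ have density $g(t)\propto t(1+t)^{-j-3}$ and be independent of $\Psi$. Let $f_0$ be the centred normal density with $f_0(0)=\kappa/2$, and put

$$f_\pm(\psi)=f_0(\psi)\{1\pm\operatorname{sgn}\sin(\omega\psi)\}.$$

These are densities bounded by $\kappa$. When $\Psi$ has either density,

$$E\{w(T_1)/T_0\}\le2E\{w(T_1)/T_1\}\int e^{-\psi}f_0(\psi)\,d\psi<\infty.$$

So (6) holds for all $n$ once $K$ is large enough. Let $P_0$ and $P_\pm$ be the corresponding laws of one observation.

On $\{\Gamma=0\}$ the three laws agree. On $\{\Gamma=1\}$, the density of $(V,D)$ at $(v,d)$ is the density of the scheduled stopping time at $v$, multiplied by $\int\ell f$. Here $f$ is the density of $\Psi$ and

$$\ell(\psi)=e^{-\psi}g(v+de^{-\psi}).$$

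For $a_1,a_2>0$ and $|y|\le b$,

$$(a_1+a_2)\cos(b/2)\le|a_1+a_2e^{-iy}|\le a_1+a_2.$$

Apply this to the numerator and denominator of $g$. It shows that $\ell f_0$ is analytic on the strip $|\operatorname{Im}\psi|\le b$, with

$$|(\ell f_0)(x+iy)|\le C_b\,(\ell f_0)(x),$$

where $C_b$ does not depend on $(v,d)$. The right side vanishes as $|x|\to\infty$, so shifting the contour gives

$$\left|\int\ell f_0e^{i\gamma\psi}d\psi\right|\le C_be^{-b|\gamma|}\int\ell f_0\qquad(\gamma\in\mathbb R).$$

The series $\operatorname{sgn}\sin x=(4/\pi)\sum_{k\ \mathrm{odd}}k^{-1}\sin kx$ converges boundedly. Summing the last bound over its terms yields $|dP_\pm/dP_0-1|\le Ce^{-b\omega}$. Therefore

$$\chi^2(P_\pm^n,P_0^n)\le(1+C^2e^{-2b\omega})^n-1\to0,$$

and the total variation distance between $P_+^n$ and $P_-^n$ tends to zero.

The two target values are $\beta_\pm=1/2\mp\delta$, where $\delta=\int_0^\infty f_0(x)\operatorname{sgn}\sin(\omega x)\,dx$. The function $H(y)=\int_0^y\operatorname{sgn}\sin u\,du$ is periodic with mean $\pi/2$. Integration by parts and periodic averaging give

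$$\omega\delta=\int_0^\infty\{-f_0'(x)\}H(\omega x)\,dx\to\frac\pi2f_0(0)=\frac{\pi\kappa}4.$$

For any estimator, $|\widetilde\beta-\beta_+|+|\widetilde\beta-\beta_-|\ge2\delta$. Integrating against the minimum of $P_+^n$ and $P_-^n$ shows that the larger of the two risks is at least

$$\delta\{1-o(1)\}=\frac{\pi\kappa b}{2\log n}\{1+o(1)\}.$$

Letting $b\uparrow\pi$ and using (i) proves (ii). ∎

## S7 Proof of Theorem 5

**Part (i).** Let $\xi=(\xi_1,\xi_0)=(1/T_1,1/T_0)$, and let $\nu$ be the difference between the true law of $\xi$ and an equivalent law. For $\theta\in[0,1]$, put $x_\theta=\theta\xi_1+(1-\theta)\xi_0$. We have

$$P(x_\theta\ge x)=1-S\{\theta/x,(1-\theta)/x\},$$

which is identified for $x>1/\tau$. Thus the image of $\nu$ under $x_\theta$ is carried by $[0,1/\tau]$, and it has total variation at most 2.

The true law of $\xi$ has all moments. Taking $\theta=1/2$ shows that the equivalent law does too.

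We first show that $\nu$ has compact support. The polynomial $p_k(z)=\int(z\cdot\xi)^kd\nu$ is homogeneous of degree $k$, and $|p_k(\theta,1-\theta)|\le2\tau^{-k}$ for $\theta\in[0,1]$. Lagrange interpolation at $\theta_j=j/k$ gives, for $z=(z_1,z_0)\in\mathbb C^2$ and $k\ge1$,

$$p_k(z)=\sum_{j=0}^kp_k(\theta_j,1-\theta_j)\prod_{l\ne j}\frac{(1-\theta_l)z_1-\theta_lz_0}{\theta_j-\theta_l}.$$

Consequently

$$|p_k(z)|\le2\left(\frac{\|z\|_\infty}\tau\right)^k\sum_{j=0}^k\frac{k^k}{j!\,(k-j)!}\le2\left(\frac{2e\|z\|_\infty}\tau\right)^k.$$

So $F(z)=\sum_k(-1)^kp_k(z)/k!$ is entire and bounded by $2\exp(2e\|z\|_\infty/\tau)$.

For $z$ in the positive quadrant, the image of $\nu$ under $z\cdot\xi$ has compact support. Expanding the exponential against that image gives $F(z)=\int e^{-z\cdot\xi}d\nu$. By analyticity and continuity, this equality holds whenever both coordinates of $z$ have nonnegative real part.

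The Paley–Wiener–Schwartz theorem (Schwartz, 1966, Ch. VII) states that a tempered distribution has compact support if its Fourier transform extends to an entire function of exponential type. Hence $\nu$ has compact support.

We next differentiate with respect to the direction, as in Strichartz (1982). Let $\phi$ be smooth and vanish on $(-\infty,1/\tau]$. Then $\int\phi(x_\theta)\,d\nu=0$ for all $\theta\in[0,1]$, and so

$$\int(\xi_1-\xi_0)^k\phi^{(k)}(x_\theta)\,d\nu=0\qquad(k\ge0).$$

If $\chi$ is smooth and vanishes on $(-\infty,1/\tau]$, then $x^l\chi(x)$ is the $k$th derivative of such a $\phi$, for every $l\geq0$. Since $(\xi_1-\xi_0,x_\theta)$ are linear coordinates on the plane, the compactly supported measure $\chi(x_\theta)\nu$ annihilates all polynomials. It is therefore zero.

Thus $\nu$ vanishes on $\{x_\theta>1/\tau\}$. The union of these sets for $\theta=0$ and $\theta=1$ is $\mathcal E_\tau$.

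**Part (ii).** We may take $k$ to be a positive integer. Put $u_*=(k+2)\tau$, and let $P(U\le u)=(u/u_*)^k$ on $[0,u_*]$. Let $R$ be independent of $U$, with

$$P(R=j+1)=2^{-k}\binom{k+1}j,$$

where $j$ runs over the even integers in $[0,k+1]$ for the first law and the odd integers for the second.

For $t+s\le\tau$ we have $Rt+s\le u_*$, so $1-S(t,s)=u_*^{-k}E(Rt+s)^k$. The two values agree, because the $(k+1)$th difference of a polynomial of degree $k$ is zero. Finally, $\min(T_0,T_1)\ge U/(k+2)$ gives the required bound near zero. ∎

## S8 Proof of Theorem 6

Let $r=e^{\psi^*}$.

**Part (i).** Put $\eta_1=1/(rT_1)$ and $\eta_0=1/T_0$. For $0<\theta<1$, define

$$y_\theta=\theta\eta_1+(1-\theta)\eta_0,\qquad c_\theta=(\theta/r+1-\theta)/\tau.$$

The probability $P(y_\theta\ge y)=1-S\{\theta/(ry),(1-\theta)/y\}$ is identified for $y>c_\theta$. Under the true law, $y_\theta=1/U$. So under any equivalent law, with expectation $E'$, the variable $y_\theta$ has density $y^{-2}f(1/y)$ on $(c_\theta,\infty)$.

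Fix $\theta$ and a smooth $\phi$ with compact support in $(c_\theta,\infty)$. Then $E'\phi(y_\vartheta)$ is constant for $\vartheta$ near $\theta$. For those $\vartheta$, the integrand vanishes unless $(\eta_1,\eta_0)$ lies in a fixed bounded set. Differentiating twice gives

$$E'\{(\eta_1-\eta_0)^2\phi''(y_\theta)\}=0.$$

The measure $E'\{(\eta_1-\eta_0)^2;\ y_\theta\in dy\}$ therefore has an affine density $a_0+a_1y$ on $(c_\theta,\infty)$. Since $|\eta_1-\eta_0|\le y_\theta/\min(\theta,1-\theta)$,

$$0\le a_0+a_1y\le\frac{f(1/y)}{\min(\theta,1-\theta)^2}\qquad(y>c_\theta).$$

The first inequality gives $a_1\ge0$. The right side tends to zero along some sequence $y\to\infty$, so $a_0=a_1=0$.

Thus $\eta_1=\eta_0$, which means $\Psi=\psi^*$, almost surely on $\{y_\theta>c_\theta\}$. The union of these events over rational $\theta\in(0,1)$ is $\mathcal E_\tau$.

**Part (ii).** Choose $0<r_1<\min(1,r)$ and $r_2>\max(1,r)$. Put $u_*=r_2\tau$ and $c=\inf_{(0,u_*]}f>0$. The law of $U$ is a mixture in which the uniform law on $(0,u_*)$ has weight $cu_*$.

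Within that component, replace $R=r$ by an independent variable with values $r_1,r_2$ and mean $r$. Leave the rest of the law unchanged. For $t+s\le\tau$ we have $Rt+s\le u_*$, so this component contributes

$$cE(Rt+s)=c(rt+s)$$

to $1-S(t,s)$, as it did before. The new law is therefore equivalent to the old. It gives positive probability to both $\{U<\tau,R=r_1\}$ and $\{U<\tau,R=r_2\}$. ∎

For the example in §6, let $f(u)=\gamma e^{-\gamma u}$, $r=1$, $r_1=1/2$ and $r_2=3/2$. The modified component makes up a proportion $c\tau/(1-e^{-\gamma\tau})\ge e^{-3\gamma\tau/2}$ of the subjects with $U<\tau$.

## S9 Proof of Theorem 7

The integrand defining $b$ vanishes unless $y(t+s)<\tau$. Hence

$$\|b(t,s)\|\le\frac{CI(t+s<\tau)}{(t+s)^3},\qquad \|q(t,d)\|\le\frac{CI(t+d<\tau)}{(t+d)^2},\qquad \|q_0(u)\|\le\frac{CI(u<\tau)}u.$$

It follows that $\|\Xi\|\le Cw(\tau)T^{-2}I(T<\tau)$. By (2), $T\ge\min(T_0,T_1)$, so $\Xi$ has finite variance.

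Within the quadrant, the set $\{Rt+s\ge U\}$ is the disjoint union of $\{t\ge T_1\}$ and $\{t<T_1,\ s\ge D_t\}$. Lemma S1 therefore gives

$$E(\Xi\mid T_0,T_1)=\int_0^{T_1}q(t,D_t)\,dt+q_0(T_1)=\iint b(t,s)I(Rt+s\ge U)\,dt\,ds.$$

Insert the definition of $b$ and rescale $(t,s)$ by $y$. The last integral becomes

$$\iint\nabla^2a(t,s)\int_1^\infty I(Rt+s\ge yU)\,dy\,dt\,ds=\frac1U\iint\nabla^2a(t,s)\,(Rt+s-U)_+\,dt\,ds.$$

The distributional Hessian of $(Rt+s-U)_+$ in $(t,s)$ is $(R,1)^{\mathrm T}(R,1)$ times the unit point mass in $s$ at $U-Rt$. Integrating by parts twice therefore gives

$$E(\Xi\mid T_0,T_1)=\rho\,(R,1)^{\mathrm T}(R,1).$$

Taking expectations proves the formula for $\Sigma$. The remaining claims follow from the central limit theorem and the delta method. ∎
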